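# A Short Proof of the Completeness of Modal Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal decision trees classify Kripke models by means of modal formulas. Della Monica, Pagliarini, Sciavicco, and Stan, who introduced them, state that they are efficient, correct, strongly complete for propositional logic, and weakly complete for modal logic. In this paper, we give a short, self-contained proof of these results, taking the formula of a class to be the disjunction of its leaf-formulas. The proof rests on one observation: the outer shape of the formula of a path is determined by its first and last edges. Negation, diamond, and conjunction then become three elementary operations on trees, and completeness follows by an induction with one line per connective. As an application, we show that the same trees are strongly complete for modal logic.

**Keywords:** Decision trees · Modal logic · Expressive completeness

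## 1 Introduction

A symbolic classifier stands for a logical description of its classes, so it is natural to ask which descriptions a family of classifiers can express. For classical decision trees [3], truth tables give the answer: all propositional ones. Beyond the propositional level the question is less obvious. For instance, safe first-order logical decision trees, a subclass of those of [2], express exactly the Boolean combinations of safe existential sentences [6].

Following work on temporal and spatial trees [9, 8], Della Monica, Pagliarini, Sciavicco, and Stan [5] defined *modal decision trees*, in which *back-edges* delimit the scope of the operators. Their main result [5, Theorem 3] is that these trees are strongly complete for propositional logic and weakly complete for modal logic. Its substance lies in [5, Lemma 2], by which every modal formula and its negation are equivalent to the formulas of two branches of one tree. The obstacle to proving this is the definition of the formula of a path. Each step of it distinguishes eight situations, depending on a label, on the directions taken at two nodes, and on the syntax of a recursively computed formula.

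In this paper, we remove the obstacle by solving that recursion: the comparisons between directions telescope, and only the first and last edges matter. After this, negation is *mirroring* a tree, diamond is *adding a root*, and conjunction is *grafting* one tree on another. The induction on formulas needs no subcases and no normal form, and it yields a tree of linear size.

The definitions, and the statements of Theorems 1–3 and Lemmas 2 and 4, are essentially those of [5]. That paper also indicates the arguments for efficiency and for the propositional case, and the use of induction for Lemma 2. It prints no proof of the modal completeness lemma, and we assume none of its results. The theory is developed further in the theses of Stan [10] and Pagliarini [7]. We recall from this line of work a completeness argument by induction on formulas, as well as a variant of the trees with additional *forward-edges*. We could not consult the proofs in the theses, so we cannot compare ours with them in detail, and we claim no priority for strong completeness.

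Section 2 fixes the logic. Section 3 recalls modal decision trees and contains the whole proof. Section 4, on which that proof does not depend, applies the same tools to strong completeness.

## 2 Preliminaries

Formulas of *modal logic* ($ML$) are built from a nonempty set $\mathcal P$ of letters by
$$\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Diamond\varphi,$$
and those without $\Diamond$ form *propositional logic* ($PL$). The other connectives, the constants, and $\Box$ have their usual meaning, and an empty disjunction is $\bot$. Formulas are evaluated at the worlds of Kripke models, where $\Diamond\varphi$ holds at $w$ if $\varphi$ holds at some successor of $w$ [1]. We write $\varphi\equiv\psi$ if $\varphi\leftrightarrow\psi$ is valid. An *instance* is a finite Kripke model with an initial world, and it satisfies the formulas true at that world.

The *decisions* are $\top,\bot$, the literals $p,\neg p$, and $\Diamond\top,\Box\bot$. They come in complementary pairs, as listed. For a decision $\lambda$, we abbreviate
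$$
\langle\lambda\rangle\psi=\begin{cases}\Diamond\psi&\text{if }\lambda=\Diamond\top,\\ \lambda\wedge\psi&\text{otherwise,}\end{cases}
\qquad
[\lambda]\psi=\begin{cases}\Box\psi&\text{if }\lambda=\Diamond\top,\\ \lambda\to\psi&\text{otherwise.}\end{cases}
$$
In both cases,
$$\neg\langle\lambda\rangle(\psi\wedge\xi)\equiv[\lambda](\psi\to\neg\xi).\tag{1}$$

## 3 Modal Decision Trees

We consider finite full binary trees. Every edge has a *direction*, left or right, and paths run downwards. A node is *internal* if it is neither the root nor a leaf, and a *branch* is a path from the root to a leaf.

**Definition 1 (modal decision tree).** A *modal decision tree* is such a tree with a class on each leaf, a decision on each edge, and a *back-edge* function $b$ from internal nodes to internal nodes, subject to these conditions:

1. $b(\nu)$ is $\nu$ or an ancestor of $\nu$;
2. $b$ is injective on the nodes $\nu$ with $b(\nu)\ne\nu$;
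3. if $\mu$ lies strictly between $b(\nu)$ and $\nu$, then $b(\mu)$ lies strictly below $b(\nu)$;
4. if the edge entering an internal node $\nu$ is labeled $\bot$ or $\Box\bot$, then $b(\nu)\ne\nu$;
5. the two edges leaving a non-leaf node carry complementary decisions.

The family of these trees is denoted by $\mathcal{MDT}$.

**Definition 2 (path-formula).** A formula is *implicative* if it is written as $\psi\to\xi$ or $\Box(\psi\to\xi)$; no decision is implicative. Let $\pi=\nu_0\rightsquigarrow\nu_h$ be a path of length $h$. If $h=0$, then $\varphi_\pi=\top$. Otherwise, let $\lambda$ be the label of its first edge. If $h=1$, then $\varphi_\pi=\lambda$.

If $h>1$, the *contributor* $\kappa$ of $\pi$ is the node $\nu_i$ with $1<i<h$ and $b(\nu_i)=\nu_1$ if there is one, and $\nu_1$ otherwise. The nodes $\nu_0$ and $\kappa$ *agree* if $\pi$ leaves them in the same direction. Let $\pi_1=\nu_1\rightsquigarrow\kappa$ and $\pi_2=\kappa\rightsquigarrow\nu_h$. Then
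$$\varphi_\pi=\langle\lambda\rangle(\varphi_{\pi_1}\wedge\varphi_{\pi_2})$$
if $\nu_0,\kappa$ agree and $\varphi_{\pi_2}$ is not implicative, or if they disagree and $\varphi_{\pi_2}$ is implicative. In the remaining cases,
$$\varphi_\pi=[\lambda](\varphi_{\pi_1}\to\varphi_{\pi_2}).$$

**Definition 3 (node-, leaf-, and class-formula).** The *node-formula* $\alpha_\nu$ is the formula of the path from the root to $\nu$. The *leaf-formula* of a leaf $\ell$ and the *class-formula* of a class $c$ are
$$\varphi_\ell=\bigwedge_{\nu\text{ on the branch to }\ell}\alpha_\nu,\qquad\qquad \varphi_c=\bigvee_{\ell\text{ labeled }c}\varphi_\ell .$$
When needed, a superscript indicates the tree.

The last display of [5, Definition 6] has $\alpha_\ell$ in place of $\varphi_\ell$ in the class-formula. We follow Fig. 2 of that paper and the text after its Definition 7, as correctness requires. Indeed, one tree can have leaves with node-formulas $\neg p$ and $p\to(\top\to\neg q)$, which can hold together. We prove Theorem 3 under both readings.

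Call a path of positive length *aligned* if its first and last edges have the same direction. The following observation is the key to the proof.

**Lemma 1.** *A path $\pi$ of positive length is aligned if and only if $\varphi_\pi$ is not implicative. Hence, for $h>1$,*
$$
\varphi_\pi=\begin{cases}\langle\lambda\rangle(\varphi_{\pi_1}\wedge\varphi_{\pi_2})&\text{if }\pi\text{ is aligned,}\\ [\lambda](\varphi_{\pi_1}\to\varphi_{\pi_2})&\text{otherwise.}\end{cases}\tag{2}
$$

*Proof.* We use induction on $h$. A single edge is aligned, and its formula is a decision. For $h>1$, let $x$, $y$, $z$ be the directions of the first edge of $\pi$, the first edge of $\pi_2$, and their common last edge. By the inductive hypothesis for $\pi_2$, Definition 2 selects the non-implicative form exactly when $x=y=z$, or $x\ne y$ and $y\ne z$. As there are only two directions, this means $x=z$. ∎

We now turn to the three properties studied in [5]. The *run* of a tree on an instance $I$ starts at the root, repeatedly moves to the child whose node-formula $I$ satisfies, and returns the class of the leaf it reaches. By Lemma 2 below, there is always exactly one such child.

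**Definition 4 (efficiency, correctness).** A family of trees is *efficient* if runs can be computed in time polynomial in the height of the tree and the size of the instance. It is *correct* if, for each of its trees, every instance satisfies exactly one class-formula.

**Theorem 1 (efficiency).** *$\mathcal{MDT}$ is efficient.*

*Proof.* Together, $\pi_1$ and $\pi_2$ have one edge fewer than $\pi$. So $\varphi_\pi$ has size linear in the length of $\pi$ and can be built in polynomial time. A run evaluates at most two such formulas per level. Each takes polynomial time, by computing the worlds that satisfy its subformulas bottom-up [4]. ∎

**Lemma 2.** *If two paths $\pi,\pi'$ of positive length differ only in their last node, then $\varphi_{\pi'}\equiv\neg\varphi_\pi$. Consequently, exactly one leaf-formula of a tree holds at any given world.*

*Proof.* For length one, use condition 5. Longer paths share $\lambda$, $\kappa$, and $\pi_1$, and $\varphi_{\pi'_2}\equiv\neg\varphi_{\pi_2}$ by induction. Exactly one of $\pi,\pi'$ is aligned, so (1) and (2) give the first claim. Thus, at any world, each non-leaf node has exactly one child whose node-formula is true, and exactly one branch has only true node-formulas. ∎

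Since each leaf has exactly one class, we obtain the following.

**Theorem 2 (correctness).** *$\mathcal{MDT}$ is correct.*

**Definition 5 (completeness).** A family is *strongly complete* for a logic if, for every formula $\varphi$, some tree in it has a class $c$ with $\varphi_c\equiv\varphi$. It is *weakly complete* if, for every $\varphi$, some tree in it has two classes $c,\bar c$ such that $\varphi_c\to\varphi$ and $\varphi_{\bar c}\to\neg\varphi$ are valid.

From now on, trees have at least one edge, and classes are assigned only at the end of a construction. Let $\tau,\sigma$ be disjoint modal decision trees, and let $r$ be the root of $\tau$. We use three operations.

- The *mirror* of $\tau$ exchanges left and right everywhere.
- For $\lambda\in\{\top,\Diamond\top\}$, the tree $\lambda\cdot\tau$ has a new root. Its left edge is labeled $\lambda$ and leads to $r$. Its right edge has the complementary label and leads to a new leaf. We set $b(r)=r$.
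- For a leaf $\ell$ of $\tau$, the *graft* $\tau[\ell\leftarrow\sigma]$ is obtained from $\top\cdot\tau$ by identifying $\ell$ with the root of $\sigma$ and setting $b(\ell)=r$.

**Lemma 3.** *These operations yield modal decision trees. Mirroring preserves all node-formulas. For the other operations, the new node-formulas are as follows, up to equivalence.*

| tree | node $\nu$ | if $\nu$ is a left child | if $\nu$ is a right child |
|---|---|---|---|
| $\Diamond\top\cdot\tau$ | non-root node of $\tau$ | $\Diamond\alpha^\tau_\nu$ | $\Box\alpha^\tau_\nu$ |
| $\tau[\ell\leftarrow\sigma]$ | non-root node of $\tau$ | $\alpha^\tau_\nu$ | $\alpha^\tau_\nu$ |
| $\tau[\ell\leftarrow\sigma]$ | non-root node of $\sigma$ | $\alpha^\tau_\ell\wedge\alpha^\sigma_\nu$ | $\alpha^\tau_\ell\to\alpha^\sigma_\nu$ |

*Proof.* Definitions 1 and 2 are symmetric in left and right, which settles mirroring.

For the other operations, conditions 1 and 5 are immediate. Old back-edges span the same nodes as before, and the only new one that is not a loop goes from $\ell$ to $r$. Every old back-edge ends strictly below $r$, so conditions 2 and 3 are preserved. The only nodes that can become internal are $r$, entered by $\top$ or $\Diamond\top$, and $\ell$, which has $b(\ell)\ne\ell$. This gives condition 4.

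The path from the new root to $\nu$ starts to the left, so it is aligned exactly when $\nu$ is a left child. In the first two rows its contributor is $r$. This includes the case $\nu=\ell$, as the last node of a path is never its contributor. Hence $(\varphi_{\pi_1},\varphi_{\pi_2})=(\top,\alpha^\tau_\nu)$. In the third row the contributor is $\ell$, and $(\varphi_{\pi_1},\varphi_{\pi_2})=(\alpha^\tau_\ell,\alpha^\sigma_\nu)$. These subpaths keep their old formulas because Definition 2 never consults $b$ at the endpoints of a path. Now apply (2). ∎

**Lemma 4.** *For every $\varphi\in ML$, there is a modal decision tree $\tau_\varphi$ with two sibling leaves such that the node-formula of the left one, $\ell_\varphi$, is equivalent to $\varphi$, and that of the right one is equivalent to $\neg\varphi$.*

*Proof.* Let $\tau_p$ consist of a left edge labeled $p$ and a right edge labeled $\neg p$, and put
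$$
\tau_{\neg\psi}=\text{the mirror of }\tau_\psi,\qquad
\tau_{\Diamond\psi}=\Diamond\top\cdot\tau_\psi,\qquad
\tau_{\xi\wedge\psi}=\tau_\xi[\ell_\xi\leftarrow\tau_\psi].
$$
In each case, take the two distinguished leaves of $\tau_\psi$. By induction and Lemma 3, their node-formulas, from left to right, are equivalent to
$$(\neg\psi,\ \psi),\qquad(\Diamond\psi,\ \Box\neg\psi),\qquad(\xi\wedge\psi,\ \xi\to\neg\psi),$$
respectively. ∎

The tree $\tau_\varphi$ has exactly one non-leaf node for each occurrence of a letter, $\wedge$, or $\Diamond$ in $\varphi$.

**Theorem 3 (completeness).** *$\mathcal{MDT}$ is weakly complete for $ML$ and strongly complete for $PL$.*

*Proof.* For $\varphi\in ML$, label $\ell_\varphi$ with $c$, its sibling with $\bar c$, and all other leaves of $\tau_\varphi$ with a third class. By Lemma 4, $\varphi_c$ has a conjunct equivalent to $\varphi$, and $\varphi_{\bar c}$ has one equivalent to $\neg\varphi$.

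For $\varphi\in PL$ with letters $p_1,\dots,p_n$, take the complete tree of height $n$ whose edges at level $i$ are labeled $p_i$ and $\neg p_i$, with $b$ the identity. On a branch labeled $\lambda_1,\dots,\lambda_n$, the node-formula at depth $i$ is equivalent to $\lambda_1\circ(\lambda_2\circ(\cdots\circ\lambda_i))$, where each $\circ$ is $\wedge$ or $\to$. It reduces to $\lambda_i$ when $\lambda_1,\dots,\lambda_{i-1}$ hold, so the leaf-formula is equivalent to $\lambda_1\wedge\dots\wedge\lambda_n$. Label the leaf with $c$ if this assignment satisfies $\varphi$, and with $\bar c$ otherwise. ∎

If class-formulas are instead read as disjunctions of the $\alpha_\ell$, the first labeling gives $\varphi_c\equiv\varphi$ and $\varphi_{\bar c}\equiv\neg\varphi$, which proves both claims at once.

## 4 Applications

The tree $\tau_\varphi$ may send an instance to neither of its two distinguished leaves. At the price of a larger tree, our operations also remove this limitation, and with it the third class.

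Say that a tree *decides* $\varphi$ if each of its leaf-formulas implies $\varphi$ or implies $\neg\varphi$. By Lemma 2, $\varphi$ is then equivalent to the disjunction of the leaf-formulas that imply it. By the same lemma, every tree decides its own leaf-formulas.

**Lemma 5.** *The formulas decided by some modal decision tree are closed under Boolean connectives.*

*Proof.* Negation is immediate. For conjunction, let $\tau$ decide $\xi$ and let $\sigma$ decide $\psi$. By Lemma 3, up to equivalence, the leaves of $\tau$ other than $\ell$ keep their leaf-formulas in $\tau[\ell\leftarrow\sigma]$, and the new leaf has leaf-formula $\bot$. A leaf $m$ of $\sigma$ gets $\varphi^\tau_\ell\wedge\varphi^\sigma_m$. Indeed, $\alpha^\tau_\ell$ is a conjunct of $\varphi^\tau_\ell$, and in its presence both entries of the third row reduce to $\alpha^\sigma_\nu$.

Graft a copy of $\sigma$ at each original leaf of $\tau$ in turn. Every resulting leaf-formula implies one of $\tau$ and one of $\sigma$, so the resulting tree decides $\xi\wedge\psi$. ∎

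For the diamond, adding a root is not enough, since it places boxes on the right children along a branch. We therefore first arrange for their node-formulas to be valid.

**Lemma 6.** *If $\varphi_\ell$ is a leaf-formula of a modal decision tree $\tau$, then $\Diamond\varphi_\ell$ is equivalent to a leaf-formula of some modal decision tree.*

*Proof.* Let $\nu_0,\dots,\nu_h=\ell$ be the branch to $\ell$. Put $\alpha_j=\alpha^\tau_{\nu_j}$ and $\gamma_i=\alpha_1\wedge\dots\wedge\alpha_i$, so that $\gamma_h\equiv\varphi_\ell$. For $1\le i\le h$, let $\tau_i$ be a copy of $\tau$ in which the subtree at $\nu_i$ is cut down to a leaf $m_i$, mirrored if necessary so that $m_i$ is a left child. This preserves conditions 1–5 and the remaining node-formulas. Define
$$\sigma_1=\tau_1,\qquad \sigma_{i+1}=\sigma_i[m_i\leftarrow\tau_{i+1}].$$
We claim that, on the branch to $m_i$ in $\sigma_i$:

- the node-formula of $m_i$ is equivalent to $\gamma_i$;
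- the node-formula of every left child follows from $\gamma_i$;
- the node-formula of every right child is valid.

This is clear for $i=1$. In $\sigma_{i+1}$, the nodes of $\sigma_i$ keep their formulas up to equivalence, and its root becomes a left child with formula $\top$. By Lemma 3, the copy of $\nu_j$ in $\tau_{i+1}$, for $1\le j\le i+1$, gets $\gamma_i\wedge\alpha_j$ if it is a left child. This formula follows from $\gamma_{i+1}$, and it is $\gamma_{i+1}$ for $j=i+1$. If the copy is a right child, then $j\le i$, and it gets the valid formula $\gamma_i\to\alpha_j$. This proves the claim.

Now consider the branch to $m_h$ in $\Diamond\top\cdot\sigma_h$. Its first two node-formulas are $\top$ and $\Diamond\top$. By Lemma 3 and the claim, each later one is valid or follows from $\Diamond\gamma_h$, and the last is equivalent to $\Diamond\gamma_h$. Their conjunction is therefore equivalent to $\Diamond\varphi_\ell$. ∎

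**Theorem 4 (strong completeness).** *$\mathcal{MDT}$ is strongly complete for $ML$, and two classes suffice.*

*Proof.* We show by induction that every $\varphi$ is decided by some tree. The tree $\tau_p$ decides $p$, and Lemma 5 handles $\neg$ and $\wedge$. If a tree decides $\psi$, then $\psi\equiv\bigvee_{\ell\in L}\varphi_\ell$ for a set $L$ of its leaves, so
$$\Diamond\psi\equiv\bigvee_{\ell\in L}\Diamond\varphi_\ell.$$
Each disjunct is decided by some tree by Lemma 6, and so is the disjunction by Lemma 5. If $L$ is empty, any tree decides it.

In a tree that decides $\varphi$, label with $c$ the leaves whose leaf-formulas imply $\varphi$, and label the others with $\bar c$. Then $\varphi_c\equiv\varphi$ and $\varphi_{\bar c}\equiv\neg\varphi$. ∎

## 5 Conclusions

The case distinction in the semantics of modal decision trees reduces to comparing the directions of the two end edges of a path. With this in hand, correctness is an instance of the duality (1), and the completeness theorem of [5] follows by matching each connective with one operation on trees.

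The same operations give strong completeness for modal logic without changing the definition of the trees. The trees of Lemma 4 have linear size, whereas those of Theorem 4 can be much larger, and we have not tried to minimize them.
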